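# Sharp exponents for the smoothed evaluation complexity of constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a random perturbation of the data reduces the evaluation complexity of smooth nonconvex constrained optimization. The problem is posed on a compact convex set, has Lipschitz derivatives up to order $p$, and comes with a nearly feasible starting point. Its objective receives a Gaussian linear term of size $\sigma$. Its constraints either satisfy a constraint qualification with modulus $\tau$, or are arbitrary and are relaxed by a random amount of size $\tau$. We show that an unscaled $\epsilon$-approximate KKT point can be found in
$$O\left(\min\left[\tau^{-\frac1p}\epsilon^{-\frac{p+1}{p}},\ \tau^{-\frac{2}{p-1}}\sigma^{-\frac{p+1}{p-1}}+\log\log\epsilon^{-1}\right]\right)$$
evaluations, up to factors polynomial in the dimension, the problem constants and the inverse failure probability. The second bound requires $p\ge2$, and also locates an exact strict local minimizer of the perturbed problem. For $\epsilon\le\tau$, we prove that no randomized algorithm can improve these exponents. Only evaluations are counted: the algorithm minimizes its Taylor models globally.

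**Keywords:** evaluation complexity, smoothed analysis, lower bounds, constrained nonlinear optimization.

## 1 Introduction

Cartis, Gould and Toint [7, 8] asked how many evaluations are needed to find a first-order critical point of a general smooth constrained problem. Their answer, $O(\epsilon^{-2})$, applies to a Karush–Kuhn–Tucker (KKT) residual that is scaled by the size of the multipliers. They motivate this measure in [8, §2.1] as a substitute for an exact KKT point. Later work gave bounds that use $p$ derivatives, for scaled [9] and unscaled [4] residuals. All of them grow as a power of $1/\epsilon$. In the worst case this is unavoidable, because the unconstrained bound $O(\epsilon^{-(p+1)/p})$ of [5] is optimal [6]. But the examples in [6] are tuned to the tolerance $\epsilon$, and their dimension is a power of $1/\epsilon$. They do not tell us whether the difficulty survives a perturbation much larger than $\epsilon$.

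We answer this question in the smoothed model of Spielman and Teng [16], where an arbitrary problem is randomly perturbed and the algorithm must solve the perturbed problem. Let $\sigma$ be the size of a Gaussian linear term in the objective. Let $\tau$ be either the modulus of a constraint qualification or, if none is assumed, the size of a random relaxation of the constraints. The governing quantity is
$$Q:=\min\left[\tau^{-\frac1p}\epsilon^{-\frac{p+1}{p}},\ \tau^{-\frac{2}{p-1}}\sigma^{-\frac{p+1}{p-1}}\right],\tag{1.1}$$
where the second entry is omitted if $p=1$. On a compact convex domain, and from a nearly feasible point, $O(Q+\log\log\epsilon^{-1})$ evaluations suffice with any fixed probability, up to factors polynomial in the dimension and the problem constants (Theorem 2.4). If $\epsilon\le\tau$, then $Q^{1-\gamma}$ evaluations do not suffice for any fixed $\gamma>0$, even when the dimension and these constants are polylogarithmic in $Q$ (Theorem 2.8).

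Thus, for $p\ge2$, there is a threshold at $\epsilon=(\tau\sigma^p)^{1/(p-1)}$. Above it the perturbation does not improve the worst-case exponents, although it may be far larger than $\epsilon$. Below it, further accuracy is almost free. For $p=2$ and fixed $\tau$, (1.1) is of order $\min[\epsilon^{-3/2},\sigma^{-3}]$. If only the gradients are Lipschitz, as in [8], there is no threshold, and the exponent in $\epsilon^{-2}$ survives perturbations of constant size.

The closest earlier work is as follows. Cortild and Cartis [11] study smoothed complexity in continuous optimization, and obtain, among other results, bounds logarithmic in $\epsilon$ for convex problems under Wishart perturbations. Smoothed bounds for discrete local search appear in [2]. That generic perturbations make minimizers nondegenerate is classical [17, 12], but those results give no complexity bounds. Without perturbation, even approximately locating a local minimizer of a quadratic program is NP-hard [1]. The first entry of (1.1) has the form of the worst-case bounds in [4, 9], and we prove it for our stopping rule for completeness. Our main contributions are the second entry and the lower bound, which matches both. Theorem 2.1 is a continuous analogue of the isolation lemmas of [14, 3]. Our lower bound borrows the zero-chain argument of [6] and the recursive counters that are familiar from lower bounds for local search.

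## 2 Smoothed complexity

### 2.1 Perturbed problems and stopping criteria

We consider the problem
$$\text{minimize } f(x)-\langle v,x\rangle\ \text{ such that }\ x\in X\ \text{ and }\ c_i(x)\ge-t,\quad i=1,\dots,m,\tag{2.1}$$
where $(v,t)$ is the perturbation. An equality constraint is written as two opposite inequalities, which we call its halves. The set $X\subset\mathbb R^n$ is known, and working with it costs no evaluations, as in [10]. We write $g:=\nabla f$, $J$ for the Jacobian of $c$, $N_X$ for the normal cone to $X$, $\mathcal B(x,r)$ for a closed ball, and
$$\theta(x):=\max[0,-c_1(x),\dots,-c_m(x)].$$
Norms are Euclidean unless indicated otherwise.

We call $x\in X$ an *$\epsilon$-critical point* of (2.1) if there is a vector $y\le0$ for which
$$\theta(x)\le t+\epsilon,\qquad \max_{x'\in X\cap\mathcal B(x,1)}\langle g(x)-v+J^T(x)y,\,x-x'\rangle\le\epsilon,\qquad \sum_{i}|y_i|\,|c_i(x)+t|\le\epsilon.\tag{2.2}$$
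Unlike the rule in [8], nothing here is divided by the size of $y$. For $\epsilon=0$ these are the KKT conditions. The middle inequality holds whenever $\operatorname{dist}(v-g(x)-J^T(x)y,N_X(x))\le\epsilon$.

Throughout, $\epsilon,\sigma,\tau\in(0,1]$ and $\delta\in(0,1/13)$. Our first two assumptions concern the unperturbed data.

**A1.** The set $X$ is compact and convex, has nonempty interior, and has diameter at most $R$, where $R\ge1$.

**A2.** The functions $f$ and $c_i$ are $p$ times continuously differentiable near $X$. They and their derivatives of orders up to $p$ are Lipschitz continuous on $X$, with constant $L\ge1$.

Let $f_{\rm low}\le f\le f_{\rm up}$ on $X$, and define
$$\Delta:=1+f_{\rm up}-f_{\rm low}+\sigma\sqrt nR,\qquad \rho:=\frac{12(\Delta+L)}{\delta\tau},\qquad M:=(1+\rho)L.\tag{2.3}$$
The last assumption describes the perturbation and the starting point $x_0\in X$.

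**A3.** The vector $v$ has distribution $\mathcal N(0,\sigma^2I)$, and one of the following holds.

*Relaxed case.* The number $t$ is uniform on $[\tau,2\tau]$ and independent of $v$, and $\theta(x_0)\le\tau$.

*Regular case.* We have $t=0$ and $\theta(x_0)\le1/\rho$. Moreover,
$$\operatorname{dist}(-J^T(x)z,N_X(x))\ge\tau\tag{2.4}$$
whenever $x\in X$, $\theta(x)\le\tau$, $z\le0$, $\|z\|_1=1$, and the support of $z$ lies in $\{i:c_i(x)\le\tau\}$ and does not contain both halves of an equality.

The relaxed case involves no constraint qualification. In the regular case the constraints are not perturbed. By compactness, (2.4) holds for some $\tau>0$ if the Mangasarian–Fromovitz condition, relative to $X$, holds at every feasible point. Finding a nearly feasible $x_0$ is the task of a feasibility phase such as that in [8], and we take its success as given.

An algorithm receives $v$, $t$, $x_0$ and the above constants. One *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point.

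### 2.2 Tilted minimization on a compact set

We first show that a random linear term creates quadratic growth at all scales simultaneously. We use Hopf's maximal inequality [13, §1.6]. It states that, if $P$ is a positive linear contraction of both $L^1$ and $L^\infty$ of a probability space, $e\ge0$ is integrable and $\zeta>0$, then
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}P^ie>\zeta\Big)\le\frac{\mathbb Ee}{\zeta}.\tag{2.5}$$

**Theorem 2.1.** Suppose that $S\subset\mathcal B(0,r)$ is compact and contains $0$, and that $F$ is continuous on $S$ with $F(0)=0$. Let $\psi(u):=\max_{d\in S}[\langle u,d\rangle-F(d)]$, let $\xi\sim\mathcal N(0,I)$, and let $\lambda,r>0$ and $h\ge17\lambda r$. Then, except with probability at most $144\lambda\,\mathbb E\psi(2h\xi)/h^2$, there is a $d_*\in S$ such that
$$F(d)-\langle h\xi,d\rangle\ge F(d_*)-\langle h\xi,d_*\rangle+\lambda\|d-d_*\|^2\quad\text{for all } d\in S.\tag{2.6}$$

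**Proof.** Dividing $F$ and $\lambda$ by $h$, we may assume that $h=1$. Let $\Gamma:=\mathbb E\psi(2\xi)$. The function $\psi$ is nonnegative and Lipschitz. For $a\in(0,1)$, define
$$P_a\psi(u):=\mathbb E\,\psi\big(au+\sqrt{1-a^2}\,\xi\big).$$
These Markov operators preserve the standard Gaussian measure, and $P_a^k=P_{a^k}$.

Given $u$ and $d\in S$, let $D(d):=\psi(u)-\langle u,d\rangle+F(d)\ge0$. Since $\psi(2u)\ge\langle u,d\rangle+\psi(u)-D(d)$, we have $\langle u,d\rangle\le\psi(2u)+D(d)$. Therefore
$$\langle au,d\rangle-F(d)\ge\psi(u)-2D(d)-(1-a)\psi(2u).\tag{2.7}$$
Choosing $d$ with $D(d)=0$ shows that $e(u):=P_a\psi(u)-\psi(u)+(1-a)\psi(2u)$ is nonnegative. Moreover,
$$\mathbb Ee=(1-a)\Gamma\le\Gamma\log(1/a)\quad\text{and}\quad\sum_{i<k}P_a^ie\ge P_{a^k}\psi-\psi.$$
By (2.5), the set where $P_{a^k}\psi-\psi>\zeta\log(1/a^k)$ for some $k$ has Gaussian measure at most $\Gamma/\zeta$. For $a=\exp(-2^{-j})$ these sets increase with $j$. Since $P_a\psi(u)$ is continuous in $a$, it follows that
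$$\mathbb P\big(P_a\psi(\xi)-\psi(\xi)>\zeta\log(1/a)\ \text{ for some } a\in(0,1)\big)\le\Gamma/\zeta.\tag{2.8}$$

Now suppose that (2.6) fails when $\xi=u$. Then there are $d_*,d\in S$ with $D(d_*)=0$ and $D(d)<\lambda s^2$, where $s:=\|d-d_*\|\in(0,2r]$. Define $a$ by $\sqrt{1-a^2}=6\lambda s$. Then $1-a^2\le144/289<1/2$, and so $\log(1/a)\le1-a^2=36\lambda^2s^2$.

We bound $\psi$ from below by the maximum of the two affine functions associated with $d$ and $d_*$. This maximum is their mean plus half their absolute difference. In the expectation defining $P_a\psi(u)$, the difference is Gaussian with standard deviation $6\lambda s^2$, so its expected absolute value is at least $6\lambda s^2\sqrt{2/\pi}>4\lambda s^2$. Using (2.7) for the mean, we obtain
$$P_a\psi(u)-\psi(u)>\lambda s^2-(1-a)\psi(2u)\ge\Big(\frac1{36\lambda}-\psi(2u)\Big)\log(1/a).$$
Hence either $\psi(2u)\ge1/(72\lambda)$, or the event in (2.8) occurs with $\zeta=1/(72\lambda)$. Each has probability at most $72\lambda\Gamma$. □

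### 2.3 A short-step random homotopy algorithm

We wish to apply Theorem 2.1 in a ball small enough for Taylor models to be accurate. The difficulty is that a ball found by descending on (2.1) depends on $(v,t)$. Our algorithm therefore follows a path of artificial perturbations, which stops just short of the true one at a random time. Some of the randomness in $(v,t)$ is then still unused.

The merit function is
$$\phi(x,t):=f(x)+\rho\max[\theta(x)-t,0].$$
Let $\phi_u$ be the same function with $f$ and the $c_i$ replaced by their Taylor polynomials of degree $p$ at $u$. By **A2**, on $X$ each polynomial has error at most $L\|x-u\|^{p+1}$, and its gradient has error at most $L\|x-u\|^p$. In particular,
$$|\phi(x,t)-\phi_u(x,t)|\le M\|x-u\|^{p+1}\quad\text{for all } x,u\in X.\tag{2.9}$$
All minimizations below are global, with ties broken lexicographically.

---

**Algorithm 2.1: The short-step random homotopy algorithm.**

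Choose one of two variants.

- Variant I ($p\ge1$): set $r=(\delta\epsilon/(2M))^{1/p}$ and $h=0$.
- Variant II ($p\ge2$): set $\lambda=\delta\sigma/(2880\sqrt nR)$, $r=(\delta\lambda/(2M))^{1/(p-1)}$ and $h=\sqrt{360}\,\lambda r$.

Set $\eta=Mr^{p+1}$, $N=\lceil\Delta/\eta\rceil$, $a=\sqrt{1-4h^2/\sigma^2}$ and $a'=\sqrt{1-h^2/\sigma^2}$. Write $S_k$ for $X\cap\mathcal B(x_k,r)$.

**Phase 1:**

1. In the relaxed case, set $t_k=\tau(1+k/N)$, and choose $K\in\{0,\dots,N-1\}$ so that $t\in[t_K,t_{K+1}]$. In the regular case, set $t_k=0$, and draw $K$ uniformly from this set.
2. Using independent standard Gaussian vectors $\xi'_k$, set $v_K=a'v+h\xi'_K$, and $v_k=av_{k+1}+2h\xi'_k$ for $k=K-1,\dots,0$.
3. For $k=0,\dots,K-1$, let $x_{k+1}$ minimize $\phi_{x_k}(x,t_{k+1})-\langle v_{k+1},x\rangle$ over $S_k$.

**Phase 2, Variant I:** Return a minimizer of $\phi_{x_K}(x,t)-\langle v,x\rangle+\frac12\epsilon\|x-x_K\|$ over $S_K$.

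**Phase 2, Variant II:**

1. Set $u_0=x_K$, $r_0=r$ and $j=0$.
2. While $r_j>\epsilon/(3M)$, let $u_{j+1}$ minimize $\phi_{u_j}(x,t)-\langle v,x\rangle$ over $S_K\cap\mathcal B(u_j,r_j)$, set $r_{j+1}=\frac12r(r_j/r)^{3/2}$, and increase $j$ by one.
3. Return $u_j$.

---

The parameters satisfy $r\le1$, $\eta\le1$ and $N\eta\le2\Delta$. In addition,
$$\eta=\tfrac12\delta\epsilon r\ \text{ in Variant I},\qquad \eta=\tfrac12\delta\lambda r^2\ \text{ and }\ h^2=\frac{720\lambda\eta}{\delta}=\frac{\eta\sigma}{4\sqrt nR}\ \text{ in Variant II}.\tag{2.10}$$
In both variants $4h^2<\sigma^2$ and
$$(1-a)\sigma\sqrt nR\le\eta.\tag{2.11}$$

For the analysis we generate the path in the opposite direction. Let $v_0\sim\mathcal N(0,\sigma^2I)$ and the standard Gaussian vectors $\xi_1,\dots,\xi_N,\xi$ be independent of each other and of $(t,K)$, and set
$$v_{k+1}=av_k+2h\xi_{k+1},\qquad v=a'v_K+h\xi.\tag{2.12}$$
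Given $(t,K)$, both constructions make $(v_0,\dots,v_K,v)$ a centred Gaussian vector, with $\operatorname{Cov}(v_i,v_j)=\sigma^2a^{|i-j|}I$, $\operatorname{Cov}(v_i,v)=\sigma^2a^{K-i}a'I$ and $\operatorname{Cov}(v,v)=\sigma^2I$. We may therefore work with (2.12), and continue Step 3 notionally up to $x_N$. Then $x_k$ depends only on $v_0,\dots,v_k$.

The decrease available at iteration $k$, for a linear term $u$, is
$$\Psi_k(u):=\phi(x_k,t_k)+\max_{x\in S_k}\big[\langle u,x-x_k\rangle-\phi(x,t_{k+1})\big].$$
This function is nonnegative, convex and $R$-Lipschitz. Our first lemma shows that little decrease is available when Phase 1 ends.

**Lemma 2.2.** Suppose that **A1**–**A3** hold. Then
$$\mathbb E\Psi_K(v)\le\mathbb E\Psi_K(a'v_K+2h\xi)\le5\eta.\tag{2.13}$$
In the regular case, we also have $\rho\,\mathbb E\theta(x_K)\le4\Delta$.

**Proof.** Let $H_k:=\phi(x_k,t_k)-\langle v_k,x_k-x_0\rangle$. By (2.9), $x_{k+1}$ attains the maximum defining $\Psi_k(v_{k+1})$ to within $2\eta$. Thus
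$$H_{k+1}\le H_k+\langle v_k-v_{k+1},x_k-x_0\rangle-\Psi_k(v_{k+1})+2\eta.$$
Since $\xi_{k+1}$ is independent of $x_k$, the inner product has expectation $(1-a)\mathbb E\langle v_k,x_k-x_0\rangle$, which is at most $\eta$ by (2.11). Hence
$$\mathbb EH_{k+1}\le\mathbb EH_k-\mathbb E\Psi_k(v_{k+1})+3\eta.\tag{2.14}$$
Now $H_0\le f_{\rm up}+1$ and $\mathbb EH_N\ge f_{\rm low}-\sigma\sqrt nR$. Summing (2.14) gives
$$\sum_{k<N}\mathbb E\Psi_k(v_{k+1})\le\Delta+3N\eta\le4N\eta.$$
As $K$ is uniform and independent of the path, $\mathbb E\Psi_K(av_K+2h\xi)\le4\eta$. Replacing $a$ by $a'$ adds at most $(a'-a)\sigma\sqrt nR\le\eta$, which proves the second inequality in (2.13). The first holds because $s\mapsto\mathbb E\Psi_K(a'v_K+s\xi)$ is convex and even.

In the regular case, $\mathbb EH_k\ge f_{\rm low}-\sigma\sqrt nR+\rho\,\mathbb E\theta(x_k)$. Thus (2.14) gives $\rho\,\mathbb E\theta(x_k)\le\Delta+3k\eta\le4\Delta$ for every $k<N$. □

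We next show that the penalty is very likely to be exact. To treat both variants together, let $(\hat f,\hat c):=(f,c)$ in Variant II. In Variant I, let $\hat c$ be the Taylor polynomial of $c$ at $x_K$, and let $\hat f$ be that of $f$ plus $\frac12\epsilon\|x-x_K\|$. Define $\hat\theta$ and $\hat\phi$ from these functions, and consider the problem
$$\underset{x\in S_K}{\text{minimize}}\ \ \hat\phi(x,t)-\langle v,x-x_K\rangle.\tag{2.15}$$
In both variants, $\hat\phi(x_K,\cdot)=\phi(x_K,\cdot)$, and $\hat\phi\ge\phi-\eta$ on $S_K$.

We call a minimizer $x_*$ of (2.15) *inner* if $\|x_*-x_K\|<r$. At such a point, the first-order conditions for a maximum of smooth functions [15, Ch. 10] give a vector $y\le0$ such that
$$\|y\|_1\le\rho,\ \text{ with equality if }\hat\theta(x_*)>t,\qquad y_i=0\ \text{ unless }-\hat c_i(x_*)=\max[\hat\theta(x_*),t],\tag{2.16}$$
and
$$\operatorname{dist}\big(v-g(x_*)-J^T(x_*)y,\,N_X(x_*)\big)\le\begin{cases}\frac12\epsilon+Mr^p\le\epsilon&\text{in Variant I,}\\ 0&\text{in Variant II.}\end{cases}\tag{2.17}$$

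**Lemma 2.3.** Suppose that **A1**–**A3** hold. Then, with probability at least $1-\delta$, every inner minimizer $x_*$ of (2.15) satisfies $\hat\theta(x_*)\le t$.

**Proof.** Consider first the relaxed case, and condition on $K$, $v_0,\dots,v_K$ and $\xi$. This fixes all the data of (2.15) except $t$, which is uniform on $[t_K,t_{K+1}]$. The optimal value $\Phi(t)$ of (2.15) is Lipschitz and nonincreasing, and
$$\Phi(t_K)-\Phi(t_{K+1})\le\Psi_K(v)+\eta.$$
If some minimizer has $\hat\theta(x_*)>t$, then $\Phi(t+s)\le\Phi(t)-\rho s$ for all small $s>0$. Thus $\Phi'(t)\le-\rho$ at almost every such $t$, and these $t$ form a set of length at most $(\Psi_K(v)+\eta)/\rho$. We divide by $\tau/N$ and take expectations. By (2.13), the probability of failure is at most $6N\eta/(\rho\tau)\le12\Delta/(\rho\tau)\le\delta$.

In the regular case, suppose that an inner minimizer has $\hat\theta(x_*)>0$. Comparing it with $x_K$ in (2.15) gives
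$$\rho\,\theta(x_*)\le Z:=\rho\,\theta(x_K)+f_{\rm up}-f_{\rm low}+R\|v\|+\eta,$$
and $\mathbb EZ\le5\Delta$ by Lemma 2.2. Let $z=y/\rho$. By (2.16), $\|z\|_1=1$, and $\hat c_i(x_*)<0$ on the support of $z$. This support therefore does not contain both halves of an equality, and on it $c_i(x_*)\le Lr^{p+1}\le1/\rho\le\tau$. Moreover, (2.17) gives
$$\operatorname{dist}(-J^T(x_*)z,N_X(x_*))\le(L+\|v\|+1)/\rho.$$
In view of (2.4), either $Z>\rho\tau$ or $L+\|v\|+1\ge\rho\tau$. Markov's inequality, applied to the sum of these two variables, bounds the probability of this by $(6\Delta+L)/(\rho\tau)\le\delta$. □

### 2.4 The upper bound

We can now bound the cost of Algorithm 2.1.

**Theorem 2.4.** Suppose that **A1**–**A3** hold. Then, with probability at least $1-13\delta$, Algorithm 2.1 returns an $\epsilon$-critical point of (2.1). For an absolute constant $\kappa_{\rm U}$, the number of evaluations is at most
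$$\kappa_{\rm U}\,\Delta M^{\frac1p}(\delta\epsilon)^{-\frac{p+1}p}\tag{2.18}$$
for Variant I ($p\ge1$), and at most
$$\kappa_{\rm U}\left[\Delta M^{\frac2{p-1}}\Big(\frac{\sqrt nR}{\delta^2\sigma}\Big)^{\frac{p+1}{p-1}}+\log\log\frac M\epsilon\right]\tag{2.19}$$
for Variant II ($p\ge2$). For Variant II, on the same event, the output lies within $\epsilon/(3M)$ of an exact KKT point $x_*$ of (2.1), with multipliers satisfying $\|y\|_1\le\rho$, and
$$f(x)-\langle v,x\rangle\ge f(x_*)-\langle v,x_*\rangle+\lambda\|x-x_*\|^2\tag{2.20}$$
for every $x\in\mathcal B(x_*,r/2)$ that is feasible for (2.1).

**Proof.** The evaluations at $x_0,\dots,x_K$ number at most $N\le2\Delta/(Mr^{p+1})$. Substituting the values of $r$ gives (2.18) and the first term of (2.19).

Variant I returns a minimizer $x_*$ of (2.15). Comparing it with $x_K$ gives $\frac12\epsilon\|x_*-x_K\|\le\Psi_K(v)+\eta$. By (2.13), (2.10) and Markov's inequality, $x_*$ is inner except with probability at most $12\eta/(\epsilon r)=6\delta$. Suppose that it is inner and that the event of Lemma 2.3 occurs. Then $\theta(x_*)\le t+Lr^{p+1}\le t+\epsilon$. Also, (2.16) gives
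$$\sum_i|y_i|\,|c_i(x_*)+t|\le\rho Lr^{p+1}\le\eta\le\epsilon.$$
Together with (2.17), these bounds yield (2.2).

For Variant II, condition on $t$, $K$ and $v_0,\dots,v_K$. We apply Theorem 2.1 with $S=S_K-x_K$ and
$$F(d)=\phi(x_K+d,t)-\phi(x_K,t)-\langle a'v_K,d\rangle,$$
noting that $h\ge17\lambda r$. Since $t_K\le t\le t_{K+1}$, we have $\psi(u)\le\Psi_K(a'v_K+u)$. By (2.13) and (2.10), except with probability at most $720\lambda\eta/h^2=\delta$, there is an $x_*\in S_K$ such that
$$\phi(x,t)-\langle v,x\rangle\ge\phi(x_*,t)-\langle v,x_*\rangle+\lambda\|x-x_*\|^2\quad\text{for all } x\in S_K.\tag{2.21}$$
We exclude three more events. The first is $\Psi_K(v)\ge\lambda r^2/4$, which has probability at most $20\eta/(\lambda r^2)=10\delta$. The others are the failure of the conclusion of Lemma 2.3, and $\|v\|>M$. Each has probability at most $\delta$.

Taking $x=x_K$ in (2.21) gives $\lambda\|x_K-x_*\|^2\le\Psi_K(v)$, and so $\|x_K-x_*\|<r/2$. Thus $x_*$ is inner, and hence feasible for (2.1). By (2.16) and (2.17) it is a KKT point, and (2.21) implies (2.20).

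We claim that $\|u_j-x_*\|\le r_j$ for all $j$. This is true for $j=0$. If it is true for $j$, then $x_*$ is admissible in the subproblem defining $u_{j+1}$. Hence (2.21), (2.9) and (2.10) give
$$\lambda\|u_{j+1}-x_*\|^2\le2Mr_j^{p+1}=\delta\lambda r^2(r_j/r)^{p+1}\le\lambda r_{j+1}^2,$$
which proves the claim. Since $\log_2(r/r_j)\ge(3/2)^{j-1}$ for $j\ge1$, Phase 2 needs $O(\log\log(M/\epsilon))$ evaluations.

Finally, let $x$ be the output, so that $\|x-x_*\|\le\epsilon/(3M)$, and let $G:=g-v+J^Ty$. For $x'\in X\cap\mathcal B(x,1)$, we have $\langle G(x_*),x_*-x'\rangle\le0$, and therefore
$$\langle G(x),x-x'\rangle\le\|G(x)-G(x_*)\|+\|G(x_*)\|\,\|x-x_*\|\le(2M+\|v\|)\|x-x_*\|\le\epsilon.$$
The other two residuals in (2.2) are at most $M\|x-x_*\|\le\epsilon$. □

Since $M\le13L(\Delta+L)/(\delta\tau)$, the better of (2.18) and (2.19) gives the bound announced in §1. Neither depends on the number of constraints.

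### 2.5 The lower bound

Our examples rest on an averaging effect. A mean of sinusoids with random phases behaves, at critical points, like a scalar variable that does not feel the linear perturbation. We assemble such variables into a counter whose states have to be discovered one at a time. Symbols introduced in this subsection are local to it.

Let $0<\epsilon\le\tau\le1$, and fix an integer $b\ge2$. Set
$$\kappa:=2^{-12},\qquad W:=b/\kappa,\qquad \nu:=\kappa/(8W),$$
and define the integer $d\ge1$ by $W^{d-1}\le Q<W^d$. For $j=1,\dots,d$, let
$$w_j:=W^{1-j},\qquad s_j:=\min\big[1,\sqrt{w_j/\sigma},\,w_j/\epsilon\big],\qquad \mu_j:=w_j/s_j^2.$$
The $s_j$ are nonincreasing. Since $1/Q\le w_j\le1$, (1.1) gives
$$\mu_j\ge\sigma,\qquad \frac{w_j}{s_j}\ge\epsilon,\qquad \frac{w_j}{s_j^{p+1}}\le\max\Big[1,\ \sigma^{\frac{p+1}2}Q^{\frac{p-1}2},\ \epsilon^{p+1}Q^p\Big]\le\frac1\tau.\tag{2.22}$$

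A *node* is a word $\alpha$ of length $|\alpha|\in\{1,\dots,d\}$ in the letters $1,\dots,b$. The nodes form a tree rooted at the empty word $\emptyset$. The *elder siblings* of $\beta k$ are the nodes $\beta i$ with $i<k$. The number $T$ of nodes satisfies $b^d\le T\le2b^d$. Let $\ell$ be the least integer for which
$$(T^2+6T/\nu)\exp(-\ell\nu^2/8)\le1/50,\tag{2.23}$$
so that $\ell=O(d)$ for fixed $b$.

There are $n=db\ell$ variables $x_{j,k,i}$. They are arranged in blocks $(j,k)$ of length $\ell$, and we call $j$ the *level*. Each node $\alpha$ has $\ell$ phases $\vartheta_{\alpha,i}$, all independent and uniform on $[0,2\pi)$. If $\alpha$ has length $j$ and last letter $k$, we set
$$q_\alpha(x):=\frac1\ell\sum_{i=1}^\ell\sin\big(x_{j,k,i}/s_j+\vartheta_{\alpha,i}\big).$$
We choose functions $A,B\in C^\infty(\mathbb R)$ such that

- $0\le A'\le\frac14$, with $A(q)=0$ for $q\le\nu$ and $A'(q)=\frac14$ for $q\ge2\nu$;
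- $0\le B'\le64$, with $B(q)=0$ for $q\le\frac1{32}$ and $B(q)=1$ for $q\ge\frac1{16}$.

Write $B_\alpha:=B(q_\alpha)$ and $\pi_{\beta k}:=(1-B_{\beta k})\prod_{i<k}B_{\beta i}$, so that $\sum_k\pi_{\beta k}\le1$. For a leaf $\alpha$, set $V_\alpha:=0$ and $B_{\alpha b}:=1$. Working upwards, define
$$U_\alpha:=V_\alpha+\kappa B_{\alpha b}(1+q_\alpha),\qquad V_\beta:=\sum_{k=1}^b\big[A(q_{\beta k})+W^{-1}\pi_{\beta k}U_{\beta k}\big].\tag{2.24}$$
By induction, all $U_\alpha$ and $V_\beta$ lie in $[0,b]$. Our hard function is
$$F(x):=\frac12\sum_{j,k,i}\mu_jx_{j,k,i}^2-\ell\,V_\emptyset(x).\tag{2.25}$$
One may think of $\alpha$ as finished when $B_\alpha=1$. The factors $\pi$ select the first unfinished child, and a node is pushed towards finishing once its last child has finished. The final node is the one-letter word $b$.

We begin with the smoothness of $F$.

**Lemma 2.5.** There is a $\kappa_1\ge1$, depending only on $b$ and $p$, with the following property. Every partial derivative of $V_\emptyset$ of order $i\in\{1,\dots,p+1\}$ has absolute value at most $\kappa_1w_js_j^{-i}$, where $j$ is the largest level among the differentiated variables.

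**Proof.** Expanding (2.24) gives
$$V_\emptyset=\sum_\alpha w_{|\alpha|}\Big(\prod_\beta\pi_\beta\Big)\big[A(q_\alpha)+\kappa W^{-1}\pi_\alpha B_{\alpha b}(1+q_\alpha)\big],\tag{2.26}$$
where $\beta$ runs over the proper nonempty prefixes of $\alpha$. Each $\pi_\beta$ involves only level $|\beta|$, and the bracket involves only levels $|\alpha|$ and $|\alpha|+1$. A partial derivative of a term is thus a product of derivatives of its factors, at most $p+1$ of which are differentiated.

We work in the variables $x_{j,k,i}/s_j$, and sum absolute values over all $\alpha$ of a given length, from the last letter to the first. Each undifferentiated factor $\pi_\beta$ contributes at most one. The bracket and each differentiated factor contribute at most a constant depending on $b$ and $p$. Only lengths of at least $j-1$ contribute, and their weights sum to at most $2Ww_j$. Returning to the original variables introduces a factor of at most $s_j^{-i}$. □

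The next lemma contains the averaging argument. It shows that, for any fixed linear term, the counter is very likely to be finished at every approximate critical point.

**Lemma 2.6.** Fix $\tilde v\in\mathbb R^n$. Except with probability at most $(6T/\nu)\exp(-\ell\nu^2/8)$ over the phases, every $x$ with $\|\nabla F(x)-\tilde v\|_\infty\le\nu\epsilon/2$ satisfies $q_b(x)>1/32$.

**Proof.** For $|D|\le\frac12$, let $\Omega(D,u)$ be the unique solution $\omega$ of $\omega-D\cos\omega=u$. It is 2-Lipschitz in each argument, and $\sin\Omega(D,\cdot)$ is $2\pi$-periodic. A change of variable gives
$$\frac1{2\pi}\int_0^{2\pi}\sin\Omega(D,u)\,du=\frac1{2\pi}\int_0^{2\pi}\sin\omega\,(1+D\sin\omega)\,d\omega=\frac D2.$$
For a node $\alpha$ with block $(j,k)$, let $u_{\alpha,i}:=\vartheta_{\alpha,i}+\tilde v_{j,k,i}s_j/w_j$. These numbers are independent and uniform modulo $2\pi$. We claim that, except with the stated probability,
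$$\Big|\frac1\ell\sum_i\sin\Omega(D,u_{\alpha,i})-\frac D2\Big|\le\nu\quad\text{for all }\alpha\text{ and all }|D|\le\tfrac12.\tag{2.27}$$
For fixed $\alpha$ and $D$, Hoeffding's inequality shows that the left-hand side exceeds $\nu/2$ with probability at most $2\exp(-\ell\nu^2/8)$. The left-hand side is $\frac52$-Lipschitz in $D$, so it suffices to impose this bound on a grid of at most $3/\nu$ values of $D$. The claim follows by a union bound.

Now assume (2.27), and let $x$ be as in the statement. Call a node $\alpha$ *exposed* if, at $x$, $B_\beta=0$ for every proper nonempty prefix $\beta$ of $\alpha$, and $B_\beta=1$ for every elder sibling $\beta$ of $\alpha$ or of one of these prefixes. We show that
$$\text{if }\alpha\text{ is exposed, then either } B_\alpha=1,\ \text{ or }\ B_\alpha=0\text{ and }B_{\alpha b}<1.\tag{2.28}$$

Freeze all variables outside the block $(j,k)$ of $\alpha$. Each proper nonempty prefix of $\alpha$ has $\pi=1$, and each sibling of such a prefix has $\pi=0$. By (2.24), up to an additive constant,
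$$V_\emptyset=w_j\Big[A(q)+W^{-1}(1-B(q))\big(V_\alpha+\kappa B_{\alpha b}(1+q)\big)+eB(q)\Big],\qquad q=q_\alpha.$$
Here $V_\alpha$, $B_{\alpha b}$ and $e$ are constant. The younger siblings of $\alpha$ contribute at most $b/W=\kappa$ to $e$, and its parent contributes at most $2\kappa$, so that $e\in[0,3\kappa]$. The derivative of the bracket with respect to $q$ is
$$D=A'(q)+8\nu B_{\alpha b}(1-B(q))+(e-U_\alpha/W)B'(q).\tag{2.29}$$
The last term has absolute value at most $192\kappa<\frac1{16}$, and hence $|D|\le\frac12$.

Let $\omega_i:=x_{j,k,i}/s_j+\vartheta_{\alpha,i}$. By (2.25), the corresponding component of $\nabla F(x)-\tilde v$ is
$$\frac{w_j}{s_j}\big(\omega_i-D\cos\omega_i-u_{\alpha,i}\big).$$
Since $w_j/s_j\ge\epsilon$, the expression in parentheses has absolute value at most $\nu/2$. Thus $|\omega_i-\Omega(D,u_{\alpha,i})|\le\nu$, and (2.27) yields $|D-2q|\le4\nu$.

If $2\nu\le q\le\frac1{16}$, then (2.29) gives $D-2q\ge\frac14-\frac1{16}-\frac18>4\nu$, which is impossible. If $q<2\nu$, then $B_\alpha=0$ and $D-2q>8\nu B_{\alpha b}-4\nu$, which forces $B_{\alpha b}<1$. If $q>\frac1{16}$, then $B_\alpha=1$. This proves (2.28).

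Suppose that $B_b<1$. The first child of the root with $B<1$ is exposed, and so has $B=0$. Among the exposed nodes with $B=0$, choose a longest one, $\alpha$. By (2.28), $B_{\alpha b}<1$, so $\alpha$ is not a leaf. Its first child with $B<1$ is then exposed and has $B=0$, contradicting the choice of $\alpha$. Hence $B_b=1$, and $q_b>1/32$. □

We next show that finishing the counter requires one evaluation per node.

**Lemma 2.7.** Suppose that a deterministic algorithm generates points $x^1,\dots,x^T$, and learns $F$ and all its derivatives at each point before choosing the next. Then, except with probability at most $T^2\exp(-\ell\nu^2/2)$ over the phases, $q_b(x^i)<\nu$ for all $i$.

**Proof.** Number the nodes $\alpha_1,\dots,\alpha_T$ in post-order, that is, with subtrees taken from left to right and each node placed after its descendants. Then $\alpha_T=b$. Let $F^i$ be obtained from $F$ by replacing $q_{\alpha_k}$ by zero for all $k>i$. It depends only on the phases of $\alpha_1,\dots,\alpha_i$.

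We claim that $F=F^i$ near any point at which $q_{\alpha_k}<\nu$ for all $k\ge i$. Let $\alpha=\alpha_k$ with $k>i$. Near such a point, $A(q_\alpha)$, $B_\alpha$ and $B_{\alpha_{k-1}}$ vanish in both functions. The only other occurrence of $q_\alpha$ in (2.26) is multiplied by $B_{\alpha b}\,\pi_\alpha\prod_\beta\pi_\beta$. This product contains the factor $B_{\alpha_{k-1}}$. Indeed, if $\alpha$ is not a leaf, then $\alpha_{k-1}=\alpha b$. If it is a leaf, then $\alpha_{k-1}$ is an elder sibling of $\alpha$ or of one of its prefixes. This proves the claim.

Now run the algorithm, answering its $i$-th request with $F^i$. Then $x^i$ is independent of the phases of $\alpha_k$ for $k\ge i$. Hoeffding's inequality gives $\mathbb P(q_{\alpha_k}(x^i)\ge\nu)\le\exp(-\ell\nu^2/2)$ for each of the at most $T^2$ pairs with $k\ge i$. If none of these events occurs, the claim shows that this run coincides with the run on $F$. Taking $k=T$ completes the proof. □

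It remains to embed $F$ in a problem of the form (2.1).

**Theorem 2.8.** For every $p\ge1$ and $\gamma\in(0,1)$, there is a constant $\kappa_{\rm L}$ with the following property. Let $0<\epsilon\le\tau\le1$ and $\sigma\in(0,1]$, let $Q$ be given by (1.1), and choose either case of **A3**. Consider any randomized algorithm that makes at most $Q^{1-\gamma}$ evaluations, each of which may return derivatives of all orders. Then there is a $C^\infty$ problem satisfying **A1**–**A3** such that

(i) it has a linear objective, one inequality constraint, a box $X$ and a feasible starting point;

(ii) its dimension is at most $\kappa_{\rm L}(1+\log Q)^2$, and $L,R,\Delta\le\kappa_{\rm L}(1+\log Q)^{\kappa_{\rm L}}$;

(iii) the algorithm returns an $\epsilon$-critical point of (2.1) with probability at most $1/10$.

If $\tau=1$, then (ii) and (iii) also hold for a problem on a box with no other constraints.

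**Proof.** Fix $b$ so large that $b\ge W^{1-\gamma}$. Then $T\ge b^d>Q^{1-\gamma}$ and $n=O((1+\log Q)^2)$. Let
$$R_0:=\kappa_1\ell+3,\qquad R_1:=nR_0^2,\qquad \Lambda:=\max\big[8/\nu,\,40\sqrt{n+1}\big].$$
On $X=[-R_1,R_1]\times[-R_0,R_0]^n$, with variables $(z,x)$, define
$$f(z,x):=\Lambda z,\qquad c(z,x):=\tau\,(z-F(x)).$$
The starting point is the origin, which is feasible since $F(0)\le0$. By Lemma 2.5 and (2.22), the partial derivatives of $c$ of orders $1$ to $p+1$ are $O(R_0)$ on $X$. Hence $L$, $R$ and $\Delta$ are bounded by a polynomial in $n$, uniformly in the phases. This gives (i) and (ii).

Let $x_i$ now denote any one variable, and let $j$ be its level. We have $w_j/s_j=\mu_js_j=\sqrt{\mu_jw_j}$. By (2.22), each of $w_j/s_j$, $\epsilon$ and $\sigma$ is therefore at most $\bar\mu_j:=\min[\mu_j,\sqrt{\mu_j}]$. Lemma 2.5 gives
$$\operatorname{sign}(x_i)\,\partial_iF(x)\ge\mu_j|x_i|-\kappa_1\ell\bar\mu_j.\tag{2.30}$$

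For the regular case we must verify (2.4). It suffices to show that $\tau(1,-\nabla F(x))$ is at distance at least $\tau$ from $N_X(z,x)$ whenever $|z-F(x)|\le1$. If $z<R_1$, the first component shows this. If $z=R_1$, then $F(x)>nR_0^2/2$, so some variable has $\mu_jx_i^2>R_0^2$, and thus $\mu_j>1$. By (2.30), $-\partial_iF(x)$ points into the box and has size at least one, which again gives (2.4).

Write $v=(v_z,v_x)$. By Markov's inequality, $\|v\|\le\sigma\Lambda/4$ except with probability at most $1/100$. Assume this bound, let $(z,x)$ be $\epsilon$-critical with multiplier $y$, and set $Y:=-\tau y$. The gradient appearing in (2.2) is
$$\big(\Lambda-v_z-Y,\ \ Y\nabla F(x)-v_x\big).$$
We test (2.2) with unit steps along the coordinate axes.

Approximate feasibility gives $z\ge F(x)-3\ge-b\ell-3\ge1-R_1$. We may thus decrease $z$ by one, which gives $Y\ge\Lambda-v_z-\epsilon\ge\Lambda/2$. Next, a unit step in the direction $-\operatorname{sign}(x_i)$ gives $\operatorname{sign}(x_i)\partial_iF(x)\le\sigma+\epsilon$. By (2.30),
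$$\max[1,\sqrt{\mu_j}]\,|x_i|\le\kappa_1\ell+2=R_0-1.\tag{2.31}$$
Hence $F(x)\le nR_0^2/2$, and approximate complementarity gives $z\le F(x)+1\le R_1-1$. All unit coordinate steps therefore remain in $X$, and so
$$|\Lambda-v_z-Y|\le\epsilon\quad\text{and}\quad\|Y\nabla F(x)-v_x\|_\infty\le\epsilon.$$
With $\tilde v:=v_x/(\Lambda-v_z)$, which satisfies $\|\tilde v\|_\infty\le1$, we deduce that
$$\|\nabla F(x)-\tilde v\|_\infty\le2\epsilon/Y\le\nu\epsilon/2.\tag{2.32}$$

Now condition on $v$, $t$ and the algorithm's random choices, all of which are independent of the phases. The evaluation points and the output number at most $T$. By Lemmas 2.6 and 2.7, (2.23) and (2.32), except with probability at most $1/50$, every $\epsilon$-critical point has $q_b>1/32$, while the output has $q_b<\nu$. The probability of success, averaged over the phases, is thus at most $3/100$. Some choice of phases therefore gives (iii).

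If $\tau=1$, take instead $f=\Lambda F$ on $[-R_0,R_0]^n$, with no other constraints. Property (ii) follows as before. When $\|v\|\le\sigma\Lambda/4$, an $\epsilon$-critical point again satisfies (2.31), and hence $\|\nabla F(x)-v/\Lambda\|_\infty\le\epsilon/\Lambda\le\nu\epsilon/2$. The argument concludes in the same way, with $\tilde v=v/\Lambda$. □

The last example has no multipliers, so for $\tau=1$ the lower bound also applies if the residuals are scaled as in [8].

## 3 Conclusion

Under **A1**–**A3**, and for $\epsilon\le\tau$, the exponents of $\epsilon$, $\sigma$ and $\tau$ in the smoothed evaluation complexity of finding an $\epsilon$-critical point are those in (1.1). With Lipschitz gradients alone, the perturbation does not improve them. With Lipschitz Hessians, $O(\tau^{-2}\sigma^{-3}+\log\log\epsilon^{-1})$ evaluations locate an exact KKT point and strict local minimizer of the perturbed problem to accuracy $\epsilon$, with any fixed probability. If the constraints are randomly relaxed, this needs no constraint qualification.

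Our lower bound loses an arbitrarily small power of $Q$, and we do not claim that the dependence of the upper bound on $n$ and $\delta$ is optimal. Algorithm 2.1 also requires the problem constants and, when $p\ge2$, global solutions of nonconvex subproblems. Our results therefore concern evaluations, and give no polynomial bound on arithmetic work.
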